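\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Nonadaptive Group Testing with a Linear Number of Tests:\\ The Exact Threshold on Bounded-Degree Contact Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ items are defective independently, nonadaptive pooling stops saving a constant fraction of the tests once the defective probability reaches $\log^2 2/\log n$. Infections are not independent, and one might hope to do better by knowing how they spread. We determine the number of noiseless nonadaptive tests needed for exact recovery of an outbreak on an arbitrary bounded-degree contact network, subcritical or not. We assume transmission probabilities bounded away from one and seeding probabilities between $\Omega(1/\log n)$ and $1/2$. If item $i$ is defective with probability $p_i$ and $k=\sum_i p_i$, the sharp threshold is
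\[
T^*=\sum_{i=1}^n\min\Big\{1,\ \frac{p_i\log k}{\log^2 2}\Big\}.
\]
It is attained by a scheme that knows only the $p_i$, so further knowledge of the network saves nothing to first order. The same formula holds for overlapping communities with outbreaks of expected size $n^{o(1)}$, provided exposure never makes infection nearly certain and $k\ge n^{\theta_0}$, where $\theta_0=\log 2/(1+\log 2)\approx0.409$. This exponent cannot be lowered. The formula also holds for rapidly mixing ferromagnetic priors whose conditional probabilities stay $n^{-o(1)}$ away from $0$ and $1$.
\end{abstract}

\section{Introduction}

In group testing \cite{dorfman}, an unknown set $\K\subseteq[n]$ of defective items has to be found by testing pools of items. A test is a subset $t\subseteq[n]$, and it is positive exactly when $t\cap\K\ne\emptyset$. Throughout this paper the tests are noiseless and nonadaptive, meaning that all $T$ of them are fixed in advance. The set $\K$ is drawn from a known prior, and a scheme succeeds if it outputs $\K$ exactly.

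Testing every item alone takes $n$ tests. Flodin and Mazumdar \cite{fm} asked where pooling begins to improve on this, and studied independent items with defective probability $\lambda/\log n$, where the optimal number of tests is linear in $n$. They placed the optimal ratio $T/n$ between $\lambda/(\lambda+\log^2 2)$ and $\min\{1,\lambda/\log^2 2\}$, and conjectured that the latter is correct. Bay, Price and Scarlett \cite{bps} proved that it is.

For the applications that motivate the question, this is a discouraging answer: at any fixed prevalence, one round of pooling saves almost nothing in a large population. The answer does assume independence, however. A disease passes between contacts, and the resulting clusters can make the entropy of $\K$ far smaller than it would be for independent items. Does the crossover point move if the designer knows the contact network?

We show that, as a function of the prevalence, it does not. For several broad families of priors, the optimal number of tests is a function of the marginal probabilities alone. The reason is a tradeoff. Pooling correlated items lets a test hold more of them while still being negative half of the time. But when one of those items is defective, its neighbors are more likely to hide it. We prove that the first effect never outweighs the second.

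\subsection{Related Work}

Lower bounds beyond the counting bound rest on \emph{totally disguised} items, meaning items each of whose tests contains some other defective. M\'ezard and Toninelli \cite{mt} bounded the probability of disguise with a correlation inequality. Aldridge \cite{aldridge} used such a bound to show that individual testing is optimal at constant prevalence. Coja-Oghlan et al.\ \cite{cghl} found the exact threshold for $n^\theta$ defectives, and \cite{bps} extended it to all densities. These results concern i.i.d.\ or uniformly random defective sets, and they are the closest to ours. We take from them the use of disguised items, the removal of very large tests and very-present items, and the matching construction.

Independent items with unequal probabilities were studied by Li et al.\ \cite{prior}. There is also a sizable literature on dependent items; see \cite[Sec.~5.6]{survey}. It covers community models \cite{community}, infection on stochastic block models \cite{ahn}, graphs whose random components share one status \cite{nikpey}, very sparse Markov priors \cite{ravi}, and locally clustered infections \cite{lcz}. These works exhibit savings from dependence in various settings, including adaptive testing and approximate recovery. To our knowledge, none determines the optimal constant over all nonadaptive designs for an outbreak on a general network.

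Our lower bound adds three ingredients to the disguised-item method. An inequality of van den Berg and Kahn \cite{bk,bhk} shows that the ``load'' of a pool is submodular. Conditioning on the first open infection path, in the spirit of proofs of Janson's inequality \cite{bs}, quantifies how a defective is hidden by its own outbreak. Finally, \cite{fm} singled out concentration of the number of disguised items as the missing step toward the exact constant. We prove such a statement for disguised defectives in a trimmed design, by the standard self-bounding use of the Efron--Stein inequality \cite{blm}. It replaces the extraction of independent items in \cite{cghl,bps,fm}.

\subsection{Priors with Contagion}
\label{sec:priors}

Write $\mu(S)=\Pr[\K=S]$, $p_i=\Pr[i\in\K]$ and $p(J)=\sum_{i\in J}p_i$. We consider three families of priors.

Under a \emph{network prior}, the items are the vertices of an undirected graph. Item $i$ is a seed with probability $q_i$ and edge $e$ is open with probability $\beta_e$, all independently. The defectives are the items joined to a seed by an open path. This is the final state of the independent cascade \cite{kkt}, or Reed--Frost, epidemic.

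Under a \emph{community prior}, there are finitely many sources. Source $s$ is active with probability $q_s$, and if active it infects item $i$ with probability $r_{si}$, all independently. The defectives are the items infected at least once. Disjoint households, overlapping communities and independent items are special cases.

A prior is \emph{ferromagnetic} if $\mu(S\cup S')\mu(S\cap S')\ge\mu(S)\mu(S')$ for all $S,S'$, as for an Ising model with nonnegative couplings.

The first two families are examples of a \emph{cascade prior}. This is given by a finite graph with a root, whose edges may be directed or undirected and are open independently. The items are some of the other vertices, and an item is defective if an open path leads to it from the root. (Join the root to each potential seed or source by a directed edge.)

An open edge is \emph{pivotal} for a defective item if closing that edge alone makes the item nondefective. Let $Y$ be the least integer such that every edge is pivotal for at most $Y$ items and every item has at most $Y$ pivotal edges. We call a sequence of cascade priors \emph{$m$-regular}, with $m=m(n)\ge1$, if the following hold.
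\begin{itemize}
\item[(R1)] $\mu(S\setminus\{i\})\ge\mu(S)/m$ whenever $i\in S$.
\item[(R2)] $\Pr[\K\cap J=\emptyset]\le e^{-p(J)/m}$ for every $J\subseteq[n]$.
\item[(R3)] $\E[Y^2\one\{Y>m\}]\le1/n$.
\item[(R4)] For each item $i$ there is a family of paths from the root to $i$ such that the number $N_i$ of open paths in the family satisfies $\E[N_i\one\{N_i>m\}]\le1/n$ and, uniformly in $i$,
\[
\tilde p_i:=\Pr[N_i\ge1]\ge(1-o(1))p_i.
\]
\end{itemize}
Condition (R1) says that any defective could plausibly have been healthy. The other three say that infection is caused locally. Section~\ref{sec:check} verifies all four for the priors in Theorems~\ref{thm:network} and~\ref{thm:community}.

\subsection{Notation and Results}

We use the following notation.
\begin{itemize}
\item $\log$ is the natural logarithm, and $\theta_0=\log2/(1+\log2)$.
\item $k=p([n])$ is the expected number of defectives.
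\item $c=\log^2 2/\log k$ and $T^*=\sum_i\min\{1,p_i/c\}$. For large $k$ we have $k\le T^*\le n$.
\item $D$ is the number of items that are both defective and totally disguised.
\end{itemize}
A sequence of priors \emph{has threshold $T^*$} if two things hold for every fixed $\epsilon>0$. Some scheme with at most $(1+\epsilon)T^*$ tests succeeds with probability tending to $1$, and every scheme with at most $(1-\epsilon)T^*$ tests succeeds with probability tending to $0$.

\begin{theorem}[Networks]\label{thm:network}
Fix $d\ge1$, $\beta<1$ and $\lambda>0$. Every sequence of network priors with maximum degree at most $d$, with $\beta_e\le\beta$, and with $\lambda/\log n\le q_i\le1/2$ has threshold $T^*$. If $\beta(d-1)<1$, the lower bound on the $q_i$ can be relaxed to $\min_i q_i\ge n^{-o(1)}$.
\end{theorem}

For example, on a cycle with $\beta_e=\beta$ and $q_i=\lambda/\log n$, the optimal ratio $T/n$ is $\min\{1,\frac{1+\beta}{1-\beta}\cdot\frac{\lambda}{\log^2 2}\}$.

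\begin{theorem}[Communities]\label{thm:community}
Every sequence of community priors with $\max_s\sum_i r_{si}\le n^{o(1)}$, with $\min_i\prod_s(1-r_{si})\ge n^{-o(1)}$, and with $k\ge n^{\theta_0}$ has threshold $T^*$.
\end{theorem}

\begin{theorem}[Ferromagnetic priors]\label{thm:ferro}
Let $m=n^{o(1)}$. Suppose that the prior is ferromagnetic, that every conditional probability $\Pr[i\in\K\mid\K\setminus\{i\}]$ lies in $[1/m,1-1/m]$, and that every function $f$ of $\K$ satisfies
\begin{equation}\label{eq:poincare}
\Var f\le m\sum_i\E\big[\Var(f\mid\K\setminus\{i\})\big].
\end{equation}
Then the prior has threshold $T^*$.
\end{theorem}

Inequality \eqref{eq:poincare} says that the Glauber dynamics has relaxation time $n^{1+o(1)}$. It holds, for instance, under Dobrushin's uniqueness condition \cite{wu}.

In all three theorems the upper bound is attained by a randomized design and a decoder that depend only on $p_1,\dots,p_n$. We make no claim about decoding time.

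\section{Upper Bound with a Design that Uses Only the Marginals}

The design tests each item with $p_i>c$ alone, and pools the others as though they were independent.

\subsection{Preliminaries}

We use the following result for independent items.

\begin{theorem}[\cite{bps}, Thm.~2.1, building on \cite{cghl}]\label{thm:iid}
Let each of $n$ items be defective independently with probability $\bar k/n\le1/2$, where $\bar k\to\infty$. For every fixed $\eta>0$, there is a scheme that succeeds with probability $1-o(1)$ and uses at most
\[
(1+\eta)\max\Big\{\bar k\log_2\frac n{\bar k},\ \frac{\bar k\log\bar k}{\log^2 2}\Big\}
\]
tests.
\end{theorem}

Call a set \emph{identifiable} for a design if every other set with the same test outcomes is strictly larger.

\begin{lemma}\label{lem:hered}
Every subset of an identifiable set is identifiable. In Theorem~\ref{thm:iid}, the design can be chosen so that the defective set is identifiable with probability $1-o(1)$.
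\end{lemma}
\begin{proof}
Let $S\subseteq S^+$, and suppose that $S'\ne S$ has the same outcomes as $S$ and $|S'|\le|S|$. Then $S'\cup(S^+\setminus S)$ has the same outcomes as $S^+$, is no larger, and misses an element of $S$. So $S^+$ is not identifiable.

For the second claim, fix the randomness of the scheme so that its error probability is $o(1)$. A correctly decoded set that is not identifiable shares its outcomes with a set that is at least as likely and is decoded wrongly. Different correctly decoded sets have different outcomes. Hence the probability of a non-identifiable set is at most twice the error probability.
\end{proof}

The next lemma serves both bounds.

\begin{lemma}\label{lem:var}
Consider a cascade prior satisfying (R3), a set $V$ of items, and a design whose tests are subsets of $V$, with each item in at most $\Delta$ tests. Let $D'$ be the number of totally disguised defectives in $V$. Then
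\[
\Var D'\le(\Delta+1)^2\big(m^2\,\E D'+1\big).
\]
\end{lemma}
\begin{proof}
Let $D'_e$ be the value of $D'$ when edge $e$ is closed. Being a totally disguised defective is an increasing event, so $D'_e\le D'$. The Efron--Stein inequality \cite[Thm.~3.1]{blm} gives $\Var D'\le\E\sum_e(D'-D'_e)^2$.

Closing $e$ cures at most $Y$ items, and these lie in at most $Y\Delta$ tests. An item that stops being counted is either cured or left as the only defective in one of those tests. Thus $D'-D'_e\le Y(\Delta+1)$.

Next, for each counted item, choose one other defective from each of its tests. The item stays counted unless $e$ is pivotal for it or for a chosen defective. Thus $\sum_e(D'-D'_e)\le Y(\Delta+1)D'$.

Multiplying the two bounds gives $\Var D'\le(\Delta+1)^2\E[Y^2D']$. Now use (R3) and $D'\le n$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{theorem}\label{thm:ub}
For an $n^{o(1)}$-regular cascade prior with $k\ge n^{\theta_0}$ and any fixed $\epsilon>0$, there is a randomized scheme, depending only on the $p_i$, that uses at most $(1+\epsilon)T^*$ tests and succeeds with probability $1-o(1)$.
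\end{theorem}
\begin{proof}
Let $V=\{i:p_i\le c\}$, so that $T^*=n-|V|+p(V)/c$. Fix a small $\eta>0$ and put $\bar k=p(V)+2\eta cT^*$. Then
\[
2\eta ck\le\bar k\le(1+2\eta)\min\{k,cn\},
\]
so $\bar k=o(n)$ and $\log\bar k\sim\log k$. Since $k\ge n^{\theta_0}$, the maximum in Theorem~\ref{thm:iid} is at most $(1+o(1))\bar k/c$.

Test the items outside $V$ individually. Take the design of Lemma~\ref{lem:hered} for $n$ columns and mean $\bar k$, and assign the items of $V$ to distinct columns uniformly at random. The total number of tests is at most $(1+\eta)(1+2\eta)(1+o(1))T^*$, which is below $(1+\epsilon)T^*$ for small $\eta$. Decode the pooled tests by a smallest set of columns consistent with the outcomes.

Lemma~\ref{lem:var}, applied with no tests, gives $\Var|\K\cap V|\le m^2k+1=o((cT^*)^2)$. So $|\K\cap V|\le p(V)+\eta cT^*$ with high probability. An i.i.d.\ set of columns with mean $\bar k$ is at least this large with high probability. The columns assigned to $\K\cap V$ form a uniformly random set of their size, so they can be coupled to lie inside the i.i.d.\ set with high probability. By Lemma~\ref{lem:hered} they are then identifiable, and the decoder is correct.
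\end{proof}

\section{Matching the Constant in the Lower Bound}

In this section the prior is an $m$-regular cascade prior with $m=n^{o(1)}$ and $k\ge n^{\Omega(1)}$. We fix $\epsilon\in(0,1)$ and a design with $T\le(1-\epsilon)T^*$ tests. All estimates are uniform in the design, so we may assume that the scheme is deterministic.

We will use Harris's inequality \cite{harris}: under a product measure, increasing events are positively correlated, and so are decreasing events.

\subsection{How Many Disguised Defectives Force an Error}

\begin{lemma}\label{lem:error}
For any prior satisfying (R1) and any $N>0$, the success probability is at most $\Pr[D<N]+m/N$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ consist of the correctly decoded sets that have at least $N$ totally disguised members. For $S\in\mathcal S$, deleting any one such member leaves the outcomes unchanged. The sets obtained in this way have total probability at least $N\mu(S)/m$. Different members of $\mathcal S$ have different outcomes, so no set is obtained twice. Therefore $\sum_{S\in\mathcal S}\mu(S)\le m/N$.
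\end{proof}

\subsection{Trimming the Design}

Put $\Lambda=5m\log n$ and $\Delta=\Lambda\log^2n$. Call a test $t$ \emph{large} if $p(t)>\Lambda$. A large test splits into two parts $J$ that each have $p(J)\ge2m\log n$. By (R2), each part contains a defective except with probability $n^{-2}$. So with probability at least $1-2/n$, every large test contains two defectives.

Call an item \emph{very-present} if it lies in more than $\Delta$ tests that are not large. By double counting, the probabilities $p_i$ of these items sum to at most $T\Lambda/\Delta=o(cT^*)$.

Let $V$ be the set of items that have $p_i>0$ and are not very-present. The \emph{trimmed design} consists of the nonempty sets $t\cap V$, for tests $t$ that are not large. Let $D'$ count the defectives in $V$ that are totally disguised in the trimmed design. Then
\begin{equation}\label{eq:trim}
\Pr[D\ge D']\ge1-2/n .
\end{equation}
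For $i\in V$ define the weight $w_i=\min\{\tilde p_i,c\}>0$, and write $w(U)=\sum_{i\in U}w_i$. By (R4),
\begin{equation}\label{eq:weight}
(1-o(1))\,cT^*\le w(V)\le cT^* .
\end{equation}
Until Section~\ref{sec:combine}, tests and disguise refer to the trimmed design.

\subsection{Lower Bounding the Probability of Disguise}

Define the \emph{load} of a set $J$ of items by
\[
\nu(J)=-\log\Pr[\K\cap J=\emptyset].
\]
It is finite by (R1). For independent items the load is additive. For cascade priors we have the following special case of the van den Berg--Kahn inequality \cite{bk,bhk}, whose argument we recall.

\begin{lemma}\label{lem:sub}
The load is submodular: $\nu(A\cup B)+\nu(A\cap B)\le\nu(A)+\nu(B)$.
\end{lemma}
\begin{proof}
For any vertex set $A$, let $g(A)$ be the probability that the root reaches no vertex of $A$, with $g(A)=0$ if $A$ contains the root. We prove $g(A)g(B)\le g(A\cup B)g(A\cap B)$ by induction on the number of vertices. We may assume that the root is in neither set.

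Let $Z=A\cap B$. If $Z$ is empty, the claim is Harris's inequality. Otherwise, let $g'$ refer to the graph with $Z$ deleted, and let $R$ be the set of vertices outside $Z$ from which an open edge leads into $Z$. The set $R$ has a product distribution, and $g(C)=\E\,g'((C\setminus Z)\cup R)$ for every $C\supseteq Z$. Write $A'=A\setminus Z$ and $B'=B\setminus Z$. By induction, and because $g'$ is decreasing, any two values $R_1,R_2$ of $R$ satisfy
\[
g'(A'\cup R_1)\,g'(B'\cup R_2)\le g'(A'\cup B'\cup R_1\cup R_2)\,g'(R_1\cap R_2).
\]
The four functions theorem \cite{ad} now gives $g(A)g(B)\le g(A\cup B)g(Z)$.
\end{proof}

For an item $i$ in a test $t$, let $u_{ti}=\nu(t)-\nu(t\setminus\{i\})$ be the load that $i$ adds to $t$. Let $\phi(u)=-\log(1-e^{-u})$, with $\phi(0)=\infty$. The next lemma is the tradeoff described in the introduction: a test protects an item from disguise at most in proportion to the load that the item adds.

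\begin{lemma}\label{lem:item}
For each $i\in V$ there are numbers $\alpha_{ti}\in[0,1]$, one for each test $t\ni i$, such that $\tilde p_i\alpha_{ti}\le u_{ti}$ and
\[
\Pr[i\text{ is defective and totally disguised}]\ge\frac{\tilde p_ie^{-L_i}-1/n}{m},
\qquad L_i=\sum_{t\ni i}\alpha_{ti}\,\phi\big(\nu(t\setminus\{i\})\big).
\]
\end{lemma}
\begin{proof}
Order the paths in the family given by (R4), ignoring those that are never open. Let $a_P$ be the probability that $P$ is the first open path, so that $\sum_Pa_P=\tilde p_i$. Let $Z_t$ be the event that $t\setminus\{i\}$ contains no defective, and put
\[
z_t=\Pr[Z_t],\qquad \pi_{tP}=\Pr[Z_t\mid P\text{ open}],\qquad
\alpha_{ti}=\sum_P\frac{a_P}{\tilde p_i}\cdot\frac{\pi_{tP}}{z_t}.
\]
Since $Z_t$ is decreasing, $\pi_{tP}\le z_t$, and so $\alpha_{ti}\le1$.

Given that $P$ is open, the edges still have a product distribution. Both $Z_t$ and the event that no earlier path is open are decreasing. Harris's inequality therefore gives
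\[
a_P\pi_{tP}\le\Pr[Z_t\text{ holds and $P$ is the first open path}].
\]
Summing over $P$,
\[
\tilde p_i\alpha_{ti}\le\Pr[i\in\K\mid Z_t]=1-e^{-u_{ti}}\le u_{ti}.
\]

If $i$ is alone in some test, then $L_i=\infty$ and there is nothing more to prove. Otherwise every $z_t$ is less than $1$. Let $E$ be the event that $i$ is totally disguised, that is, that no $Z_t$ occurs. By Harris's inequality and the concavity of $\pi\mapsto\log(1-\pi)$ on $[0,z_t]$,
\[
\Pr[E\mid P\text{ open}]\ge\prod_{t\ni i}(1-\pi_{tP})\ge\prod_{t\ni i}(1-z_t)^{\pi_{tP}/z_t}.
\]
Average this with weights $a_P/\tilde p_i$ and apply Jensen's inequality. Since $a_P\le\Pr[P\text{ open}]$, we obtain
\[
\tilde p_ie^{-L_i}\le\sum_Pa_P\Pr[E\mid P\text{ open}]\le\E[N_i\one_E]\le m\Pr[E\text{ and }i\in\K]+1/n,
\]
where the last step is (R4).
\end{proof}

\subsection{Lower Bounding $\E D'$}

We now add up the protection that each test can supply. The constant comes from the inequality used for independent items (see the proof of \cite[Lemma~3.7]{bps}):
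\begin{equation}\label{eq:ln2}
u\,\phi(u)\le\log^2 2\qquad\text{for all }u>0.
\end{equation}

\begin{lemma}\label{lem:mean}
For large $n$, we have $\E D'\ge k^{\epsilon/3}$.
\end{lemma}
\begin{proof}
Put $s_{ti}=w_i\alpha_{ti}$ and $S_t=\sum_{i\in t}s_{ti}$. By Lemma~\ref{lem:item}, $s_{ti}\le\min\{u_{ti},c\}$. By Lemma~\ref{lem:sub}, deleting $j$ from any subset of $t$ that contains it lowers the load by at least $u_{tj}$. Deleting the items of $t\setminus\{i\}$ one at a time shows that
\begin{equation}\label{eq:load}
\nu(t\setminus\{i\})\ge\sum_{j\in t\setminus\{i\}}u_{tj}\ge S_t-s_{ti}.
\end{equation}

Call $t$ \emph{thin} if $S_t\le\sqrt c$; in particular, every singleton test is thin. Suppose there are $T_1$ thin tests and $T_2$ others. In each thin test, mark one item with the largest $s_{ti}$, and let $U\subseteq V$ be the set of items that are never marked. Each mark removes weight at most $c$. By \eqref{eq:weight} and $T_1+T_2\le(1-\epsilon)T^*$,
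\begin{equation}\label{eq:wU}
w(U)\ge cT_2+(\epsilon-o(1))\,cT^*.
\end{equation}

We bound the sum
\[
\sum_{i\in U}w_iL_i=\sum_t\sum_{i\in t\cap U}s_{ti}\,\phi\big(\nu(t\setminus\{i\})\big)
\]
one test at a time, using \eqref{eq:load} and the fact that $\phi$ is decreasing. A test with $S_t=0$ contributes nothing. In any other thin test, each unmarked item has $s_{ti}\le S_t/2$. Such a test contributes at most $S_t\,\phi(S_t/2)$, which is $o(1)$ because $S_t\le\sqrt c\to0$. By \eqref{eq:ln2}, a test that is not thin contributes at most
\[
S_t\,\phi(S_t-c)\le\frac{S_t}{S_t-c}\log^2 2\le\frac{\log^2 2}{1-\sqrt c}.
\]
Since $\log^2 2=c\log k$, these bounds give
\[
\sum_{i\in U}w_iL_i\le\big(cT_2+o(cT^*)\big)\log k\le(1-\epsilon/2)\,w(U)\log k,
\]
where the second step uses \eqref{eq:wU} and $w(U)\le cT^*$. By Jensen's inequality, \eqref{eq:wU} and $T^*\ge k$,
\[
\sum_{i\in U}w_ie^{-L_i}\ge w(U)\,k^{-1+\epsilon/2}\ge\frac{\epsilon c}{2}\,k^{\epsilon/2}.
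\]
Finally, $\tilde p_i\ge w_i$, so Lemma~\ref{lem:item} yields $\E D'\ge(\frac{\epsilon c}{2}k^{\epsilon/2}-1)/m=k^{\epsilon/2-o(1)}$.
\end{proof}

\subsection{Putting the Pieces Together}
\label{sec:combine}

In the trimmed design, every item lies in at most $\Delta=k^{o(1)}$ tests. Lemmas~\ref{lem:var} and~\ref{lem:mean} and Chebyshev's inequality give
\[
\Pr\big[D'<\tfrac12\E D'\big]\le\frac{4(\Delta+1)^2(m^2\,\E D'+1)}{(\E D')^2}\le k^{-\epsilon/3+o(1)}.
\]
Combining this with \eqref{eq:trim}, and applying Lemma~\ref{lem:error} to the original design with $N=k^{\epsilon/3}/2$, we have proved the following.

\begin{theorem}\label{thm:lb}
Consider an $n^{o(1)}$-regular cascade prior with $k\ge n^{\Omega(1)}$, and fix $\epsilon\in(0,1)$. For large $n$, every design with at most $(1-\epsilon)T^*$ tests has $D\ge k^{\epsilon/3}/2$ with probability at least $1-k^{-\epsilon/4}$. Under any decoder, its success probability is at most $2k^{-\epsilon/4}$.
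\end{theorem}

\section{Checking the Three Families of Priors}
\label{sec:check}

By Theorems~\ref{thm:ub} and~\ref{thm:lb}, an $n^{o(1)}$-regular cascade prior with $k\ge n^{\theta_0}$ has threshold $T^*$. The four conditions become weaker as $m$ grows, so each may be checked with its own $m=n^{o(1)}$.

\subsection{Networks}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Let $q=\min_iq_i\ge n^{-o(1)}$. Then $k\ge qn=n^{1-o(1)}$. Condition (R2) holds with $m=1/q$, because $J$ contains no seed with probability at most $e^{-q|J|}$.

For (R1), fix $i\in S$ and a configuration with $\K=S$. Close the edges at $i$, make $i$ a non-seed, and make every neighbor of $i$ in $S$ a seed. No item outside $S\setminus\{i\}$ is now defective. Every item of $S\setminus\{i\}$ still is, since an infection path through $i$ can start at the vertex after $i$ instead. The variables we changed, and their new values, depend only on $S$ and $i$. Hence $\mu(S\setminus\{i\})\ge\frac12((1-\beta)q)^d\mu(S)$.

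For (R3), let $m=\lceil5\log n/q\rceil$. There are three ways in which $Y>m$ can occur.
\begin{itemize}
\item A network edge is pivotal for more than $m$ items. Then, once it is closed, the open cluster of one of its ends has more than $m$ vertices and no seed.
\item The root edge of a seed is pivotal for more than $m$ items. Then the cluster of that seed has at least $m$ other vertices, none of them a seed.
\item An item has more than $m$ pivotal edges. These all lie on a shortest infection path, so the first $m$ vertices found by a breadth-first search of the item's cluster are not seeds.
\end{itemize}
Seeds are independent of the network edges, so $\Pr[Y>m]\le(d+2)n(1-q)^m\le(d+2)n^{-4}$. Since $Y\le n$, (R3) follows.

For (R4), take all paths from the root to $i$ that use at most $\ell$ network edges, for some $\ell=o(\log n)$. There are at most $(d+1)^\ell=n^{o(1)}$ of them, so it remains to show that $p_i-\tilde p_i=o(p_i)$. Let $B$ be the set of vertices within distance $\ell$ of $i$ along open edges. If $i$ is defective but $N_i=0$, then $B$ contains no seed and some vertex is at distance $\ell+1$ from $i$. Call this event $F$.

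If $\beta(d-1)<1$, counting paths gives $\Pr[F]\le d(\beta(d-1))^\ell$. This is $o(q)$ for $\ell=\lceil C\log(q^{-1}\log n)\rceil$ with a large constant $C$.

For general $\beta<1$ we have $q\ge\lambda/\log n$. Put $\kappa=(\log\log n)^{1/3}$ and $\ell=\lceil\log n/\kappa\rceil$. Given $|B|\ge\kappa\log n$, the set $B$ has no seed with probability at most $e^{-\lambda\kappa}$, and otherwise $i$ is defective. Therefore
\[
\Pr[F\text{ and }|B|\ge\kappa\log n]\le\frac{e^{-\lambda\kappa}}{1-e^{-\lambda\kappa}}\,p_i=o(p_i).
\]
If $F$ holds and $|B|<\kappa\log n$, then the breadth-first search from $i$ continues past at least $\ell/2$ levels that have at most $2\kappa^2$ vertices each. Given the search so far, such a level is the last one with probability at least $(1-\beta)^{2d\kappa^2}=(\log n)^{-o(1)}$. So this case has probability at most $\exp(-(\log n)^{1-o(1)})=o(q)$. Since $p_i\ge q$, this proves (R4).
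\end{proof}

\subsection{Communities}

\begin{proof}[Proof of Theorem~\ref{thm:community}]
Choose an integer $m=n^{o(1)}$ with $m\ge\log^2n$, with $m\ge1+6\sum_ir_{si}$ for all $s$, and with $\prod_s(1-r_{si})\ge1/m$ for all $i$. The last condition implies $\sum_sr_{si}\le\log m$.

All edges into $i$ are closed with probability at least $1/m$, independently of the status of the other items. This gives (R1). For (R2), write $r_s(J)=\sum_{i\in J}r_{si}$. Then
\[
\nu(J)\ge\sum_sq_s\big(1-e^{-r_s(J)}\big)\ge\sum_s\frac{q_sr_s(J)}{1+r_s(J)}\ge\frac{p(J)}m .
\]

A sum $X$ of independent indicators with mean at most $m/6$ satisfies, by the Chernoff bound,
\[
\E[X\one\{X>m\}]\le\E[X]\Pr[X\ge m]\le2^{-m}\,\E X.
\]
For (R4), take all paths from the root to $i$. They are edge-disjoint, $\tilde p_i=p_i$, and $\E N_i\le\log m$, so this bound applies to $N_i$. For (R3), note that an item has at most two pivotal edges, and that an edge is pivotal only for items infected by a single active source. Applying the same bound to the number of items that each source infects gives
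\[
\E[Y^2\one\{Y>m\}]\le n2^{-m}\sum_{s,i}q_sr_{si}\le n^22^{-m}\log m\le1/n .\qedhere
\]
\end{proof}

\subsection{Gibbs Priors}

\begin{proof}[Proof of Theorem~\ref{thm:ferro}]
The proofs of Theorems~\ref{thm:ub} and~\ref{thm:lb} use the prior only through (R1), (R2), the estimate $\tilde p_i=(1-o(1))p_i$, and Lemmas~\ref{lem:var}, \ref{lem:sub} and~\ref{lem:item}. We recover each of these, taking $\tilde p_i=p_i$.

The bounds on the conditional probabilities give (R1), (R2) and $k\ge n/m$. Lemma~\ref{lem:sub} follows from the four functions theorem: if $S$ avoids $A$ and $S'$ avoids $B$, then $S\cap S'$ avoids $A\cup B$ and $S\cup S'$ avoids $A\cap B$.

In Lemma~\ref{lem:item}, replace the family of events ``$P$ is open'' by the single event $i\in\K$. Both the prior and the prior conditioned on this event are ferromagnetic, so the FKG inequality \cite{fkg} takes the place of Harris's.

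Finally, \eqref{eq:poincare} gives $\Var D'\le m\,\E\sum_i(D'(\K)-D'(\K\setminus\{i\}))^2$. The counting argument of Lemma~\ref{lem:var}, with $Y=1$, bounds this by $m(\Delta+1)^2\,\E D'$.
\end{proof}

When every conditional probability is above the crossover point, neither the sign of the dependence nor the mixing time matters.

\begin{corollary}
Suppose that every conditional probability $\Pr[i\in\K\mid\K\setminus\{i\}]$ lies between $\log^2 2/\log n$ and $1-n^{-o(1)}$. Then, for fixed $\epsilon>0$, every scheme with at most $(1-\epsilon)n$ tests has success probability $o(1)$.
\end{corollary}
\begin{proof}
The set $\K$ can be coupled to contain an i.i.d.\ set of density $\log^2 2/\log n$. That is a regular community prior with $T^*=(1-o(1))n$. Since $D$ is increasing in $\K$, Theorem~\ref{thm:lb} gives $D\ge n^{\Omega(1)}$ with high probability. Condition (R1) holds with $m=n^{o(1)}$, so Lemma~\ref{lem:error} applies.
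\end{proof}

\section{Conclusion and Discussion}

Under the hypotheses of Theorems~\ref{thm:network}--\ref{thm:ferro}, an item costs the smaller of one test and $p_i\log k/\log^2 2$ tests, whatever its correlations with the other items. In particular, if all items have the same marginal probability, the crossover between pooling and individual testing is at $\log^2 2/\log n$, just as for independent items. Four examples show how dependence can help outside these hypotheses.

\emph{Few defectives.} Let $k=n^\theta$ with $0<\theta<\theta_0$. Independent items need about $k\log_2(n/k)$ tests by the counting bound, which exceeds $T^*$ by a constant factor. Now take disjoint communities of size about $\log n$, with $r_{si}=1/2$ inside each community and the same marginals. Treating each community as one item, $O(k)$ tests find the infected ones, and with high probability these have at most $3k$ members. In parallel, map all items independently at random to the columns of a design from Lemma~\ref{lem:hered} with $\lceil k^{2.1}\rceil$ columns and mean $(1+\eta)k$. With high probability the map is injective on those members and the image of $\K$ is identifiable. Hence $(1+\epsilon)T^*$ tests suffice. So for every such $\theta$, Theorem~\ref{thm:lb} is tight, but the marginals no longer determine the threshold. In this example two stages need only $O(k)$ tests, a saving of order $\log n$.

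\emph{Large outbreaks.} Fix $\gamma\in(0,1)$. Take $n^{1-\gamma}$ disjoint communities of size $n^\gamma$, with $q_s=1/\log^2n$ and $r_{si}=1-1/\log n$ inside each community. Split the items into layers with one member of each community, and use the same design on every layer. If the set of active communities is identifiable, then by Lemma~\ref{lem:hered} every layer is decoded correctly. Thus $(1+\epsilon)(1-\gamma)T^*$ tests suffice.

\emph{Certain transmission.} On a perfect matching with $\beta_e=1$ and constant seeding probability, $n/2$ tests suffice although $T^*=n$.

\emph{Exclusion.} Split the items into independent triples, each uniform over its four subsets of size at most one. Then (R1) holds and $T^*=n$, but two tests per triple suffice.

Two questions remain. First, we expect Theorem~\ref{thm:network} to hold for every $\beta<1$ and all seeding probabilities $n^{-o(1)}$. Our proof gives this when $\beta(d-1)<1$, and the only condition left unverified in general is (R4). Second, for $k=n^\theta$ with $\theta<\theta_0$ the threshold depends on the community structure, and we do not know a formula for it.

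\end{document}
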